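\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EH}{\textsc{Evil Hangman}}
\newcommand{\greedy}{\texttt{GreedyCheater}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}

\title{Evil Hangman with Words of Fixed Length $k$:\\
a $k$-Approximation, Optimal under the Unique Games Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Evil Hangman, a guesser uncovers a word by querying letters, while a setter, who only has to stay consistent with some word of a dictionary, tries to make many queries fail. Barbay and Subercaseaux proved that deciding whether the setter can force a given number of failures is coNP-hard for words of length~$4$. We strengthen this theorem in the same setting, where the dictionary is listed explicitly and the alphabet is part of the input. For every fixed word length $k\ge2$, the problem is coNP-complete, and, assuming the Unique Games Conjecture, the optimal number of failures is NP-hard to approximate within any factor below~$k$. Our main result is a matching polynomial time algorithm. It computes an integer $v$, a setter strategy that forces $v$ failures, and a guesser strategy that never makes more than~$kv$. In particular it yields a $k$-competitive setter, whereas the usual greedy setter is not competitive. For words of unbounded length, we show that the problem is not fixed parameter tractable in the number of failures unless $\mathrm{FPT}=\mathrm{W}[2]$, which answers a question of Barbay and Subercaseaux.
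\end{abstract}

\section{Introduction}\label{sec:intro}

\textsc{Hangman} is played by a \emph{setter} and a \emph{guesser}, who agree on a language $L$ of words of length~$k$. The setter hides a word of $L$. The guesser names letters, one at a time, and is shown the positions that each of them occupies. A letter that occupies no position is a \emph{miss}, and the guesser wants to uncover the whole word with few misses.

In \EH{} the setter does not commit to a word: she may give any answer, provided that some word of $L$ agrees with everything she has said. Write $W(L)$ for the number of misses under optimal play. Barbay and Subercaseaux~\cite{BS} showed that the popular \greedy{} setter, who always keeps as many words as possible, can fall short of $W(L)$ by an unbounded factor. Their main theorem states that deciding whether $W(L)\ge d$ is $\coNP$-hard, even for $k=4$. Similar hardness results were later obtained for Wordle by Lokshtanov and Subercaseaux~\cite{LS} and by Rosenbaum~\cite{Ros}.

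If greedy play is poor and optimal play is intractable, then \textbf{how close to optimal can efficient players get?} A guesser is a decision tree in which the cost of a test depends on its outcome. For such trees, Saettler, Laber and Cicalese~\cite{SLC} gave a logarithmic approximation when tests have two outcomes. Sabato~\cite{Sab} allows more outcomes, but her guarantee is proportional to the ratio between the largest and the second smallest cost of a test. In \textsc{Hangman} that ratio is infinite, because all successful answers are free. We know of no earlier approximation guarantee for the game, nor of any improvement on the theorem of~\cite{BS}.

After fixing notation in Section~\ref{sec:prelim}, we show (in Section~\ref{sec:hard}) that \EH{} is $\coNP$-complete for every fixed $k\ge2$, while it is trivial for $k=1$. The same reduction, which is elementary, shows that approximating $W(L)$ within $k-\varepsilon$ is $\NP$-hard under the Unique Games Conjecture (UGC), and that approximating it within $\max\{k-1,\sqrt2\}-\varepsilon$ is $\NP$-hard unconditionally. Our main result (in Section~\ref{sec:alg}) is that, for every fixed $k$, the factor $k$ is achieved in polynomial time, with explicit strategies for both players. Under UGC and $\mathrm P\ne\NP$, this is optimal both for estimating $W(L)$ and for playing as the guesser. Under the same assumptions it is nearly optimal for the setter, whose competitive ratio cannot be below $\sqrt{k(k-1)}$ (Section~\ref{sec:setter}). We then let the word length grow (in Section~\ref{sec:long}). The best approximation factor becomes logarithmic unless $\mathrm P=\NP$, and the problem is not fixed parameter tractable in $d$ unless $\mathrm{FPT}=\mathrm W[2]$, which answers the open question of~\cite{BS}. Section~\ref{sec:discussion} lists what remains open.

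Languages are always given as explicit lists of words, the alphabet is part of the input, and all algorithms and strategies are deterministic.

\section{Preliminaries}\label{sec:prelim}

We first describe plays and strategies (Section~\ref{sec:plays}), and then the quantities used to evaluate them (Section~\ref{sec:value}). The game is the one of~\cite{BS}, described through histories instead of masks.

\subsection{Plays and strategies}\label{sec:plays}

Let $L\subseteq\Sigma^k$ consist of $n\ge1$ words, and let $N=nk$. We may assume that $\sigma=|\Sigma|\le N$. The set of letters of a word $w$ is denoted by $\Sigma(w)$.

A \emph{query} is a letter that has not been queried before, and its \emph{answer} is a set of positions. If the answer is empty, the query is a \emph{miss}, and we say that the setter \emph{rejects} it. Otherwise it is a \emph{success}. A \emph{history} is a sequence of queries with their answers. A word $w\in L$ is a \emph{candidate} for a history if each answer is exactly the set of positions of the queried letter in~$w$. The setter must always leave at least one candidate. The play ends when all $k$ positions have been revealed.

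A letter \emph{splits} a set $S$ of words if the words of $S$ do not all give the same answer to it. If $|S|\ge2$, then every word of $S$ contains a letter that splits $S$: take its letter at a position where it differs from another word of~$S$.

\subsection{The value of a language}\label{sec:value}

The \emph{cost} of a guesser strategy is the largest number of misses that it makes against a word of~$L$. A setter strategy \emph{forces} $m$ misses if every finished play that follows it has at least $m$ misses. The game is finite and has perfect information, so the least cost of a guesser equals the largest number of misses that a setter can force. This number is $W(L)$, and clearly $W(L)\le\sigma$.

\begin{center}
\fbox{\parbox{0.9\textwidth}{\hfill\EH\par\smallskip
The input is a list $L$ of words of a common length and an integer $d$. Is $W(L)\ge d$?}}
\end{center}

To \emph{approximate} a quantity $Q$ within a factor $\rho$ is to compute a number $v$ with $v\le Q\le\rho v$. A setter algorithm receives $L$, the history and a query, and returns an answer. It is \emph{$\rho$-competitive} on a class of languages if, for some constant $b$ and every $L$ in the class, it forces a number $F$ of misses with $\rho F+b\ge W(L)$.

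We will often let the setter restrict herself to a part of the language.

\begin{lemma}\label{lem:resume}
Suppose that every word of a nonempty set $S\subseteq L$ is a candidate for the current history. A setter strategy that forces $m$ misses on $S$ can be used to force $m$ further misses. In particular, $W(S)\le W(L)$.
\end{lemma}

\begin{proof}
Run the strategy on the successful queries made so far, and then on all subsequent queries. Its answers to the former are those already given, because all words of $S$ agree on them. Its later answers leave a word of $S$ as a candidate, so they are legal. The simulated play ends exactly when the real one does, and all of its misses are new.
\end{proof}

\section{Hardness for Short Words}\label{sec:hard}

As long as the setter rejects every query, the guesser is building a vertex cover of the hypergraph whose edges are the sets $\Sigma(w)$. The difficulty in a reduction is to control the play after the first success. Barbay and Subercaseaux do so with an encoding of cubic graphs in which one success identifies the word. We instead take many disjoint copies of an arbitrary hypergraph. One success then identifies the copy, and the rest of the play is negligible.

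\begin{theorem}\label{thm:hard}
Fix $k\ge2$ and $\varepsilon>0$, and consider languages with words of length $k$.
\begin{enumerate}
\item[(a)] \EH{} is $\coNP$-complete.
\item[(b)] Approximating $W(L)$ within $\max\{k-1,\sqrt2\}-\varepsilon$ is $\NP$-hard.
\item[(c)] Under UGC, approximating $W(L)$ within $k-\varepsilon$ is $\NP$-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
The theorem combines the following facts.
\begin{itemize}
\item A guesser strategy is a tree with $n$ leaves and depth at most $\sigma$, and its cost is found by running it on every word. Hence $W(L)<d$ has short certificates, and \EH{} is in $\coNP$. Rosenbaum~\cite{Ros} used this argument for Wordle.
\item Lemma~\ref{lem:transfer} proves $\coNP$-hardness, and transfers to $W(L)$ every hardness gap for vertex cover in $k$-uniform hypergraphs.
\item Theorem~\ref{thm:vc} recalls the known gaps.\qedhere
\end{itemize}
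\end{proof}

The bound $k\ge2$ cannot be lowered, since $W(L)=n-1$ when $k=1$. As the cost of a polynomial time guesser can be computed, parts (b) and (c) also rule out such guessers with cost within the stated factors of $W(L)$, unless $\mathrm P=\NP$.

For a hypergraph $H=(V,E)$ with $E\ne\emptyset$ and no empty edge, let $\tau(H)$ be the least size of a set of vertices that meets every edge. It is \emph{$k$-uniform} if all edges have size $k$.

\begin{definition}[Hard gap]
A number $\alpha\ge1$ is a \emph{hard gap} for $k$ if some polynomial time algorithm maps each CNF formula $\varphi$ to a $k$-uniform hypergraph $H=(V,E)$ and an integer $1\le h\le|V|$, so that $\tau(H)\le h$ if $\varphi$ is satisfiable, and $\tau(H)\ge\alpha h$ otherwise.
\end{definition}

Note that $1$ is trivially a hard gap for every $k\ge1$.

\begin{theorem}[\cite{KMS,DGKR,KR}]\label{thm:vc}
Let $\alpha\ge1$. Then $\alpha$ is a hard gap for $k$ in each of the following cases: $k=2$ and $\alpha<\sqrt2$ (Khot, Minzer and Safra); $k\ge3$ and $\alpha<k-1$ (Dinur, Guruswami, Khot and Regev); $k\ge2$, $\alpha<k$ and UGC holds (Khot and Regev).
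\end{theorem}

Such results are often stated with vertex weights. For fixed $k$, the weights are removed in the standard way, with an arbitrarily small loss in the gap, by rounding them and replacing each vertex by a proportional number of twins. A proof of UGC was announced in a recent preprint~\cite{UGT}, and a preprint of Karthik and Minzer~\cite{KM} obtains the factor $k-\varepsilon$ for $k\ge4$ without it. We do not rely on either, and keep the hypothesis explicit.

\begin{definition}[Repeated encoding]
For a $k$-uniform hypergraph $H=(V,E)$ with ordered vertices, and an integer $q\ge1$, the language $L_q(H)$ has alphabet $V\times\{1,\dots,q\}$. It contains the word $(v_1,i)\cdots(v_k,i)$ for each edge $\{v_1<\dots<v_k\}$ and each $i\in\{1,\dots,q\}$.
\end{definition}

\begin{lemma}\label{lem:copies}
$q\,\tau(H)-1\le W(L_q(H))\le q\,\tau(H)+|V|-2$.
\end{lemma}

\begin{proof}
A set of letters that meets every word has at least $q\,\tau(H)$ elements, so the setter can reject the first $q\,\tau(H)-1$ queries. Conversely, the guesser queries such a set of size $q\,\tau(H)$ until the first success, which costs at most $q\,\tau(H)-1$ misses. That success reveals the index $i$, and at most $|V|-1$ letters with this index remain to be queried.
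\end{proof}

\begin{lemma}\label{lem:transfer}
For words of any fixed length $k\ge2$, \EH{} is $\coNP$-hard. If $\alpha$ is a hard gap for $k$ and $\rho<\alpha$, then approximating $W(L)$ within $\rho$ is $\NP$-hard.
\end{lemma}

\begin{proof}
Deciding whether $\tau(H)\le h$ is $\NP$-hard for graphs~\cite{GJ}. It remains so for $k$-uniform hypergraphs, because adding $k-2$ private vertices to each edge does not change~$\tau$. With $q=|V|$, Lemma~\ref{lem:copies} shows that $\tau(H)>h$ if and only if $W(L_q(H))\ge q(h+1)-1$.

For the second claim, take $(H,h)$ from the definition of a hard gap, and let $q=C|V|$ for an integer constant $C>(\rho+1)/(\alpha-\rho)$. Then $W(L_q(H))\le qh+|V|$ if the formula is satisfiable. Otherwise $W(L_q(H))\ge\alpha qh-1>\rho\,(qh+|V|)$.
\end{proof}

This reduction uses only the part of the play that precedes the first success. A play can have up to $k$ successes, each of which leaves a new covering problem, so one might expect the true threshold to be larger than $k$. The next section shows that it is not.

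\section{A $k$-Approximation for Both Players}\label{sec:alg}

When an algorithm returns a strategy, our time bounds cover both the algorithm and each move of that strategy.

\begin{theorem}\label{thm:main}
Given $L\subseteq\Sigma^k$ with $k\ge2$, one can compute in time $N^{O(k)}$ an integer $v$, a setter strategy that forces $v$ misses, and a guesser strategy of cost at most $kv$. In particular $v\le W(L)\le kv$, and the setter is $k$-competitive.
\end{theorem}

It is convenient to work with a fixed budget of misses.

\begin{definition}[Referee]
An \emph{$f$-referee} is an algorithm that, given $L$ and an integer $0\le d\le\sigma$, returns either a guesser of cost at most $f(d)$ or a setter that forces $d+1$ misses.
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We construct a referee in two steps.
\begin{itemize}
\item Lemmas~\ref{lem:learn} and~\ref{lem:setter} give an $f_0$-referee that runs in time $N^{O(k)}$, where $f_0(d)=kd+\binom k2$.
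\item Applying Lemma~\ref{lem:look} to it $j=\lceil k/2\rceil$ times gives an $f_j$-referee, still running in time $N^{O(k)}$. Here $f_j(d)=d$ for $d<j$, and for $d\ge j$ we have
\[
f_j(d)=j+k(d-j)+\binom k2=kd+(k-1)\Bigl(\frac k2-j\Bigr)\le kd .
\]
\end{itemize}
Run this referee with $d=0,1,2,\dots$, and let $v$ be the first value for which it returns a guesser. This happens at the latest for $d=W(L)$, and the guesser has cost at most $kv$. If $v\ge1$, the run with $d=v-1$ returned a setter that forces $v$ misses. If $v=0$, any setter will do.
\end{proof}

For comparison, \greedy{} is not competitive even for $k=2$. Take the $m^2-1$ words $az_1,\dots,az_{m^2-1}$ and the $m^2$ words $x_iy_j$ with $1\le i,j\le m$. The first group alone has value $m^2-2$. Yet \greedy{} rejects an opening query $a$, and the guesser then finishes with at most $2m-1$ misses in total.

Our guesser repeatedly picks a candidate and queries all of its unrevealed letters. This is the step of the maximal matching algorithm for vertex cover, due to Gavril (see~\cite{GJ}), and of the classical simulation of certificates by decision trees~\cite{BI}. Here, however, the order of the candidates matters. The language $\{x_1y_1,\dots,x_my_m,az_1,\dots,az_{m+1}\}$ has value $m$, attained by opening with $a$, but trying its words in the listed order costs $3m$ misses.

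We find a good order by trial and error. The guesser plays in rounds, and tries a word only when a list of forbidden schedules says that it cannot be postponed. If a simulated play is too expensive, its schedule is added to the list. Recording failures in this way is a form of nogood learning, familiar from constraint satisfaction~\cite{SS}. The key point is that, if even the earliest schedule of some word becomes forbidden, then the list can be read backwards as a strategy for the setter.

\subsection{A guesser that follows a list}

Fix $L$ and the budget $d$.

\begin{definition}[Stamped word]
A \emph{stamped word} is a pair $(w,c)$ with $w\in L$ and $c\colon\Sigma(w)\to\{0,\dots,d+1\}$. It is \emph{overdue} if $\max c=d+1$, and \emph{null} if $\max c=0$. A list $\B$ of distinct stamped words is \emph{admissible} if it contains every overdue stamped word and no null one.
\end{definition}

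Algorithm~\ref{alg:guess} keeps the set $A$ of letters found so far, and stamps each $s\in A$ with the round $c(s)$ in which it was found. Every candidate $u$ satisfies $A\subseteq\Sigma(u)$, and no letter of $\Sigma(u)\setminus A$ has been queried. For a candidate $u$, we write $c[u,t]$ for the function on $\Sigma(u)$ that equals $c$ on $A$ and equals $t$ elsewhere.

\begin{algorithm}[ht]
\caption{The guesser $G_\B$}\label{alg:guess}
\DontPrintSemicolon
$A\leftarrow\emptyset$, and $c\leftarrow$ the empty function\;
\For{round $t=0,1,\dots,d$}{
  \While{some candidate $u$ has $\Sigma(u)\ne A$ and $(u,c[u,t+1])\in\B$}{
    let $u$ be the first such word of $L$, and let $P\leftarrow\Sigma(u)\setminus A$\;
    query all the letters of $P$\;
    add each successful letter $s\in P$ to $A$, with $c(s)\leftarrow t$\;
  }
}
\end{algorithm}

The run of $G_\B$ in which all answers follow a fixed word $w\in L$ is called the \emph{rehearsal} on~$w$. The sets $P$ are its \emph{blocks}, and they are pairwise disjoint. A block is \emph{barren} if all its letters are misses, and \emph{fruitful} otherwise. A rehearsal always completes its current block. An actual play may end in the middle of a block, which only saves misses.

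\begin{lemma}\label{lem:guess}
Let $\B$ be admissible and $w\in L$. The rehearsal on $w$ ends with $A=\Sigma(w)$, and its final stamps $c_w$ satisfy $(w,c_w)\notin\B$. If it has $m$ barren blocks, then it makes at most $km+\binom k2$ misses.
\end{lemma}

\begin{proof}
For $0\le t\le d$, let $\gamma_t$ be the function $c[w,t]$ at the start of round $t$. Let $\gamma_{d+1}$ be $c[w,d+1]$ after the last round. Letters found in round $t$ receive the stamp $t$, so $c[w,t]$ remains equal to $\gamma_t$ throughout that round.

We show by induction that $(w,\gamma_t)\notin\B$. For $t=0$ this stamped word is null. At the end of round $t$ there are two cases. If $A=\Sigma(w)$, then $\gamma_{t+1}=\gamma_t$. Otherwise $w$ is a candidate with $\Sigma(w)\ne A$, and the exit from the while loop gives $(w,\gamma_{t+1})\notin\B$.

Thus $(w,\gamma_{d+1})\notin\B$, and in particular it is not overdue. Hence $A=\Sigma(w)$ at the end, and $c_w=\gamma_{d+1}$.

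Each barren block has at most $k$ letters. The $i$-th fruitful block has at most $k-i+1$ letters, one of which is a success, so it contributes at most $k-i$ misses. Summing over $i\le k$ gives $\binom k2$.
\end{proof}

Algorithm~\ref{alg:learn} builds the list. Entries are only ever added at its end, and their order will matter.

\begin{algorithm}[ht]
\caption{Building the list}\label{alg:learn}
\DontPrintSemicolon
$\B\leftarrow$ all overdue stamped words, in any order\;
\While{$\B$ has no null entry}{
  run the rehearsal of $G_\B$ on every word of $L$\;
  \If{every rehearsal has at most $d$ barren blocks}{\Return{the guesser $G_\B$}}
  pick a word $w$ whose rehearsal has at least $d+1$ barren blocks\;
  append $(w,c_w)$ to $\B$\;
}
\Return{the list $\B$}
\end{algorithm}

\begin{lemma}\label{lem:learn}
Algorithm~\ref{alg:learn} runs in time $N^{O(k)}$. It returns either a guesser of cost at most $kd+\binom k2$, or a list whose last entry is null.
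\end{lemma}

\begin{proof}
The list is admissible whenever the body of the loop starts. By Lemma~\ref{lem:guess}, each appended entry is new, and a returned guesser has the stated cost. There are at most $n(d+2)^k\le N^{O(k)}$ stamped words, and each iteration takes time polynomial in $N$ and $|\B|$.
\end{proof}

\subsection{A setter that follows the same list}

Suppose now that Algorithm~\ref{alg:learn} returns a list $\B$. The setter reads stamps as numbers of misses instead of rounds. The \emph{time} of a query in a history is the number of misses that precede it.

\begin{definition}[Support]
A history \emph{supports} a stamped word $(u,c)$ if
\begin{enumerate}
\item[(i)] $u$ is a candidate for the history;
\item[(ii)] every letter $s\in\Sigma(u)$ that has been queried has time at least $c(s)$; and
\item[(iii)] the history has at least $\max c$ misses.
\end{enumerate}
\end{definition}

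The setter $S_\B$ always \emph{holds} an entry of $\B$ that the current history supports. She starts with the null entry, which the empty history supports. When she receives a query $x$, let $h_x$ be the current history followed by a rejection of $x$.
\begin{itemize}
\item If $h_x$ supports an entry that comes earlier in $\B$ than the one she holds, she rejects $x$ and switches to the earliest such entry.
\item Otherwise she keeps her entry $(u,c)$ and answers according to $u$.
\end{itemize}
In the second case the entry is still supported. Conditions (i) and (iii) are clear, and if $x\in\Sigma(u)$, then its time is at least $\max c\ge c(x)$ by~(iii). So the strategy is legal, and each move takes time $N^{O(k)}$.

\begin{lemma}\label{lem:setter}
The setter $S_\B$ forces $d+1$ misses.
\end{lemma}

\begin{proof}
Consider a finished play of $S_\B$ against an arbitrary guesser, which we call the \emph{real play}. Let $(w,c)$ be the entry held at its end. Then $w$ is the revealed word, so all answers agree with $w$ and all letters of $w$ have been queried. The held entry only moves towards the front of the list, so the switching rule gives:
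\begin{equation}\label{eq:min}
\text{for every query $x$ of the real play, $h_x$ supports no entry that precedes $(w,c)$.}
\end{equation}

If $(w,c)$ is overdue, condition (iii) gives $d+1$ misses. Otherwise $(w,c)$ was appended by Algorithm~\ref{alg:learn}. Let $\B'$ be the part of the list that precedes it. The rehearsal of $G_{\B'}$ on $w$ has final stamps $c$ and at least $d+1$ barren blocks. We will show that at least $d+1$ of its blocks contain a letter that is a miss of the real play. Since blocks are disjoint, this proves the lemma.

The last block of the rehearsal is fruitful, because once $A=\Sigma(w)$ the only candidate is $w$ and no more blocks are chosen. We can therefore cut the sequence of blocks into \emph{phases}, each made of some barren blocks (possibly none) followed by one fruitful block. Fix a phase. Let $A$ be the set of letters found before it, and let $T$ be the round of its fruitful block. Then $\Sigma(w)\setminus A$ is nonempty, and $c(s)\ge T$ for all $s\in\Sigma(w)\setminus A$.

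Let $x_0,x_1,\dots$ be the queries of the real play that lie outside $A$, in order. They include all its misses, since $A\subseteq\Sigma(w)$. Let $x_i$ be the first of them that belongs to $\Sigma(w)$. Its time is exactly $i$, so condition (ii) for $(w,c)$ gives $i\ge c(x_i)\ge T$. Hence
\begin{equation}\label{eq:first}
\text{$x_0,\dots,x_T$ all exist, and $x_0,\dots,x_{T-1}$ are misses of the real play.}
\end{equation}

We claim that every block of the phase contains one of $x_0,\dots,x_T$. Let $P=\Sigma(u)\setminus A$ be such a block, chosen in round $t\le T$. It was chosen because $\B'$ contains $(u,c')$, where $c'=c$ on $A$ and $c'=t+1$ on $P$. The stamps on $A$ are at most $t$ and $P$ is nonempty, so $\max c'=t+1$. Suppose that $P$ contains none of $x_0,\dots,x_t$, and consider the history $h_{x_t}$. By~\eqref{eq:first}, its misses are exactly $x_0,\dots,x_t$. All its other queries lie in $A$ and are answered according to $w$. We check that it supports $(u,c')$.
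\begin{enumerate}
\item[(i)] The misses lie outside $A\cup P=\Sigma(u)$. Each letter of $A$ has the same positions in $u$ and in $w$, because $u$ was a candidate in the rehearsal after $A$ had been found. So $u$ is a candidate for $h_{x_t}$.
\item[(ii)] A queried letter $s\in\Sigma(u)$ lies in $A$. Its time is the same as in the real play, and so is at least $c(s)=c'(s)$.
\item[(iii)] There are $t+1=\max c'$ misses.
\end{enumerate}
Since $(u,c')$ precedes $(w,c)$, this contradicts~\eqref{eq:min}, and the claim follows.

At most one block of the phase contains $x_T$. By the claim and~\eqref{eq:first}, each of the others contains a miss of the real play. A phase with $b$ barren blocks has $b+1$ blocks, so at least $b$ of them contain such a miss. Summing over the phases gives at least $d+1$ blocks, as required.
\end{proof}

\subsection{Removing the additive term}

The term $\binom k2$ can be absorbed by choosing the first few misses exhaustively. Each miss chosen in this way costs $1$ instead of $k$.

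\begin{lemma}\label{lem:look}
From an $f$-referee one obtains an $f'$-referee with $f'(0)=0$ and $f'(d)=1+f(d-1)$ for $d\ge1$. It makes at most $n\sigma$ calls to the given referee, on subsets of $L$ with budget $d-1$, and none if $d=0$. The time bound grows by a factor $N^{O(1)}$.
\end{lemma}

\begin{proof}
We build a guesser tree from the root, labelling each node with its set $S$ of candidates. If $|S|=1$, the guesser queries the remaining letters of the word. If $|S|\ge2$, then for each letter $s$ that splits $S$, let $S_s$ be the set of words of $S$ that do not contain $s$. Call $s$ \emph{safe} if $S_s=\emptyset$, or if $d\ge1$ and the given referee returns a guesser on $(S_s,d-1)$.

If some splitting letter $s$ is safe, the guesser queries it. After a miss he follows the guesser returned for $S_s$, skipping queries whose answers he already knows. After each possible success, we continue the construction with the new set of candidates. Each node treated in this way divides its set into at least two nonempty parts, so there are fewer than $n$ such nodes. If the construction is completed, every play has either no miss, or one miss followed by at most $f(d-1)$ others. The latter case does not occur for $d=0$.

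Otherwise we reach a set $S$ with $|S|\ge2$ and no safe letter, and we return the following setter. She answers letters that do not split $S$ as all words of $S$ do. Every word of $S$ contains a splitting letter, so one is queried before the play ends. She rejects the first such letter $s$, which is legal because $S_s\ne\emptyset$. For $d=0$ this suffices. For $d\ge1$, the call on $(S_s,d-1)$ returned a setter that forces $d$ misses on $S_s$, and Lemma~\ref{lem:resume} gives $d$ further misses.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete. We next ask whether its setter could be much improved.

\section{Hardness of Playing as the Setter}\label{sec:setter}

The hardness of computing $W(L)$ does not by itself prevent a setter from playing well. On the languages $L_q(H)$ with large $q$, for instance, rejecting queries for as long as possible is nearly optimal. To obtain a lower bound, we make her choose between two hard languages.

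\begin{theorem}\label{thm:setterhard}
Fix $k\ge2$, a hard gap $\alpha$ for $k$ and a hard gap $\beta$ for $k-1$. Unless $\mathrm P=\NP$, no polynomial time setter is $\rho$-competitive on words of length $k$ for any $\rho<\sqrt{\alpha\beta}$. Under UGC, this applies to every $\rho<\sqrt{k(k-1)}$.
\end{theorem}

\begin{proof}
Suppose that such a setter exists, with additive constant $b$. By decreasing $\alpha$ and $\beta$ slightly if necessary, we may assume that their square roots are rational. Given formulas $\varphi_1,\varphi_2$, let $(H_1,h_1)$ be the $k$-uniform instance for $\varphi_1$ and $(H_2,h_2)$ the $(k-1)$-uniform instance for $\varphi_2$, on disjoint vertex sets $V_1,V_2$. For a large integer constant $C$, put
\[
M=C(h_1+h_2+|V_1|+|V_2|),\qquad q_1=\lceil\sqrt\beta\,M/h_1\rceil,\qquad q_2=\lceil\sqrt\alpha\,M/h_2\rceil,
\]
and let $L^{(i)}=L_{q_i}(H_i)$. Lemma~\ref{lem:copies} gives
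\begin{align*}
1+W(L^{(1)})&\le(\sqrt\beta+1/C)M \text{ if $\varphi_1$ is satisfiable,} & W(L^{(1)})&\ge\alpha\sqrt\beta\,M-1\text{ otherwise;}\\
W(L^{(2)})&\le(\sqrt\alpha+1/C)M \text{ if $\varphi_2$ is satisfiable,} & W(L^{(2)})&\ge\beta\sqrt\alpha\,M-1\text{ otherwise.}
\end{align*}
Take a new letter $z$ and let $L=L^{(1)}\cup\{zw:w\in L^{(2)}\}$. By Lemma~\ref{lem:resume}, $W(L)$ is at least each of $W(L^{(1)})$ and $W(L^{(2)})$. Open the game with the query $z$. If the setter rejects it, she forces at most $1+W(L^{(1)})$ misses. If she accepts it, she forces at most $W(L^{(2)})$.

If only $\varphi_1$ is satisfiable, a rejection would imply $\rho(\sqrt\beta+1/C)M+b\ge\beta\sqrt\alpha\,M-1$. This is false for large $C$, because $\rho<\sqrt{\alpha\beta}$ and $M\ge C$. So she accepts. Symmetrically, if only $\varphi_2$ is satisfiable, she rejects. Select $\varphi_1$ if she accepts and $\varphi_2$ if she rejects. The selected formula is then satisfiable whenever one of the two is.

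As in Selman's argument for P-selective sets~\cite{Sel}, this decides satisfiability in polynomial time. Set a variable to both values, keep the selected formula, and repeat until no variable remains. The last statement follows from Theorem~\ref{thm:vc}, using $\beta=1$ when $k=2$.
\end{proof}

\section{Words of Unbounded Length}\label{sec:long}

When $k$ is part of the input, a word has enough positions for any single letter to identify it. The game then contains the general hitting set problem, whose standard upper and lower bounds carry over.

\begin{theorem}\label{thm:long}
Let the word length be part of the input.
\begin{enumerate}
\item[(a)] The number $W(L)+1$ can be approximated within $1+\ln n$ in polynomial time. For every $\varepsilon>0$, approximating it within $(1-\varepsilon)\ln n$ is $\NP$-hard.
\item[(b)] The complement of \EH{} is $\mathrm W[2]$-hard with parameter $d$.
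\item[(c)] For $d\ge1$, \EH{} is decidable in time $N^{O(d)}$. It is fixed parameter tractable with parameter $d+k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:greedy} gives the algorithm in (a). For hypergraphs with $n$ edges, approximating $\tau$ within $(1-\varepsilon)\ln n$ is $\NP$-hard~\cite{DS}, and deciding whether $\tau\le d$ is $\mathrm W[2]$-hard with parameter $d$~\cite{DF}. Lemma~\ref{lem:exact} transfers both results, which completes (a) and (b).

For (c), apply Lemma~\ref{lem:look} $d$ times and run the resulting referee with budget $d-1$. The innermost referee is never called. In time $N^{O(d)}$ we get either a guesser of cost at most $d-1$ or a setter that forces $d$ misses. Finally, a guesser of cost less than $d$ makes fewer than $d+k$ queries. Given this guesser, a word is determined by listing, for each position, the index of the query that reveals it. So every instance with $n>(d+k)^k$ is positive, and the others have size bounded in terms of $d+k$.
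\end{proof}

\begin{lemma}\label{lem:exact}
From a hypergraph $H=(V,E)$ with $|V|\ge2$ and $n$ distinct nonempty edges, one can build in polynomial time a language $L$ of $n$ words with $W(L)=\tau(H)-1$.
\end{lemma}

\begin{proof}
Let $E=\{e_1,\dots,e_n\}$, and pick $a_i\in e_i$ for each $i$. The alphabet is $V$, and positions are indexed by $\{1,\dots,n\}\times V$. The word $w_i$ has the letter $s$ at position $(i,s)$ for each $s\in e_i\setminus\{a_i\}$, and has $a_i$ everywhere else. Then $\Sigma(w_i)=e_i$, so the setter can reject the first $\tau(H)-1$ queries.

For the converse, we check that a letter $s\in e_i\cap e_j$ with $i\ne j$ has different position sets in $w_i$ and $w_j$. If $s\notin\{a_i,a_j\}$, these sets are $\{(i,s)\}$ and $\{(j,s)\}$. If $s$ equals exactly one of $a_i,a_j$, it occurs at least $|V|$ times in one word and once in the other. If $s=a_i=a_j$, one of the two edges, say $e_i$, has another vertex $s'$, and position $(i,s')$ holds $s$ in $w_j$ but not in $w_i$. Thus the first success identifies the word, and querying a minimum vertex cover costs at most $\tau(H)-1$ misses.
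\end{proof}

The last lemma adapts the classical analysis of greedy set cover~\cite{Joh}.

\begin{lemma}\label{lem:greedy}
In time $N^{O(1)}$ one can compute an integer $v$, a setter that forces $v$ misses, and a guesser of cost at most $(v+1)\ln n$.
\end{lemma}

\begin{proof}
While the set $S$ of candidates has at least two words, the guesser queries a splitting letter that occurs in the largest fraction $p(S)$ of them. He then completes the remaining word. Let $v$ be the maximum of $\lceil1/p(S)\rceil-1$ over the fewer than $n$ such sets $S$ in his tree, with $v=0$ if $n=1$. Each miss multiplies the number of candidates by at most $1-1/(v+1)$, which gives the bound on the cost.

Let $S$ attain the maximum, so that $v\,p(S)<1$. The setter answers letters that do not split $S$ as the words of $S$ do, and rejects the first $v$ letters that split $S$. These rejections leave a candidate in $S$, which she follows afterwards. The play cannot end before she has made them all, because every word of $S$ contains a splitting letter.
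\end{proof}

\section{Discussion}\label{sec:discussion}

The exact problem is $\coNP$-complete as soon as words have two letters (Theorem~\ref{thm:hard}). On the other hand, for each fixed length $k$, both players can come within a factor $k$ of optimal play in polynomial time (Theorem~\ref{thm:main}). Under UGC and $\mathrm P\ne\NP$, the approximation threshold of $W(L)$ is therefore exactly $k$. It is the same as for vertex cover in $k$-uniform hypergraphs, although the game chains up to $k$ such problems adaptively.

Two questions remain. First, under the same assumptions, the best competitive ratio of a polynomial time setter lies between $\sqrt{k(k-1)}$ and $k$ (Theorems~\ref{thm:main} and~\ref{thm:setterhard}). These bounds differ by less than $0.6$, but we do not know the exact ratio even for $k=2$. Second, the exponent of the running time in Theorem~\ref{thm:main} grows with $k$. Can the factor $k$ be achieved in time polynomial in both $n$ and $k$? By Lemma~\ref{lem:greedy}, the case of interest is $k<\ln n$.

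\begin{thebibliography}{99}

\bibitem{BS} J.~Barbay and B.~Subercaseaux. The computational complexity of Evil Hangman. In \emph{10th International Conference on Fun with Algorithms}, LIPIcs 157, 23:1--23:12. arXiv:2003.10000, 2020.

\bibitem{BI} M.~Blum and R.~Impagliazzo. Generic oracles and oracle classes. In \emph{FOCS}, 1987.

\bibitem{DGKR} I.~Dinur, V.~Guruswami, S.~Khot and O.~Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. \emph{SIAM Journal on Computing}, 34(5):1129--1146, 2005.

\bibitem{DS} I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. In \emph{STOC}, 2014.

\bibitem{DF} R.~G. Downey and M.~R. Fellows. \emph{Parameterized Complexity}. Springer, 1999.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. W.~H. Freeman, 1979.

\bibitem{Joh} D.~S. Johnson. Approximation algorithms for combinatorial problems. \emph{Journal of Computer and System Sciences}, 9(3):256--278, 1974.

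\bibitem{KM} Karthik C.~S. and D.~Minzer. Improved multilayered PCPs and hypergraph vertex cover. arXiv:2609.06775, 2026.

\bibitem{KMS} S.~Khot, D.~Minzer and M.~Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. \emph{Annals of Mathematics}, 198(1):1--92, 2023.

\bibitem{KR} S.~Khot and O.~Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. \emph{Journal of Computer and System Sciences}, 74(3):335--349, 2008.

\bibitem{LS} D.~Lokshtanov and B.~Subercaseaux. Wordle is NP-hard. In \emph{11th International Conference on Fun with Algorithms}, 2022. arXiv:2203.16713.

\bibitem{UGT} OpenAI. The Unique Games Theorem. Preprint, \url{github.com/openai/math}, September 2026.

\bibitem{Ros} W.~Rosenbaum. Finding a winning strategy for Wordle is NP-complete. arXiv:2204.04104, 2022.

\bibitem{Sab} S.~Sabato. Submodular learning and covering with response-dependent costs. arXiv:1602.07120, 2016.

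\bibitem{SLC} A.~Saettler, E.~Laber and F.~Cicalese. Trading off worst and expected cost in decision tree problems and a value dependent model. arXiv:1406.3655, 2014.

\bibitem{Sel} A.~L. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. \emph{Mathematical Systems Theory}, 13:55--65, 1979.

\bibitem{SS} R.~M. Stallman and G.~J. Sussman. Forward reasoning and dependency-directed backtracking in a system for computer-aided circuit analysis. \emph{Artificial Intelligence}, 9(2):135--196, 1977.

\end{thebibliography}

\end{document}
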